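# Deletion-Robust k-Median and k-Means: The Optimal Approximation Factor of Linear-Size Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion-robust coreset is a small subset of a data set that still contains k good centers after an adversary deletes up to z points. We determine how good these centers can be for k-median and k-means in general metrics, where centers must be surviving data points and the benchmark is the optimum after deletion. For coresets of size $O(kz)$, the smallest possible order, the threshold is exactly **3/2 for k-median** and **5/2 for k-means**. Every larger factor is attained with $O(kz)$ points, whereas every smaller factor requires $\Omega(z^2)$ points already for $k=2$. Factors below 23/16 and 37/16, respectively, require size exponential in $\min\{k,z\}$. The results extend to sums of $p$-th powers of distances, with threshold $(1+2^p)/2$. They concern size rather than running time: the lower bounds are unconditional, and the optimal construction takes exponential time.

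**CCS Concepts:** Theory of computation → Facility location and clustering.

**Keywords:** k-Median, k-Means, Deletion Robustness, Coreset, Lower Bounds

## 1 Introduction

Clustering is often used to select representatives that are themselves data points. When records are withdrawn or sites fail, the representatives must be selected again, ideally from a small stored subset. Li, Wang, and Mathioudakis [13] formalized this task as a game in two phases. An algorithm first keeps a *coreset* $C$ of the data set $X$. An adversary then deletes a set $D$ of up to $z$ points, and the algorithm must find $k$ centers in $C\setminus D$ that serve $X\setminus D$ well. For k-center, they obtained a 4-approximation from $O(kz)$ points and asked how far the factor and the size can be improved.

Their question is an instance of a broader one: how much quality must be lost when a coreset replaces the surviving data? In this paper, we answer it for the k-median and k-means objectives at the optimal coreset size. Ordinary coresets for these objectives have error $1+\varepsilon$, so one might expect the loss to be negligible. We show that it is a constant, and we identify the constant.

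**Related Work.** Weighted coresets preserve the cost of every set of centers up to $1\pm\varepsilon$ [3, 4], also in the presence of outliers [10, 11]. Prabhu, Schwiegelshohn, and Shyam [15] make such coresets tolerate $f$ corrupted entries with $O(fk/\varepsilon)$ additional points. Guo et al. [8] maintain $(1+\varepsilon)$-approximate Euclidean centers under adaptive insertions and deletions. These results compress the *cost function*, and centers may be taken from the ambient space. In the model of [13], the coreset must also supply the centers, and the adversary can delete them. To our knowledge, neither a factor below $2^p$, the usual loss from replacing a center by a sampled point, nor a superlinear lower bound was known for sum objectives in this model.

The model originates in submodular maximization. Mirzasoleiman, Karbasi, and Krause [14] keep $z+1$ disjoint solutions so that one escapes the adversary. Feldman et al. [5] combine this idea with exponential computation to obtain a 2/3-approximation. There, deletions remove candidates but leave the objective unchanged.

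We borrow the disjoint layers of [14] and the $z+1$ alternatives per center of [13]. Our sampling step combines distance sampling [1] with an $\varepsilon$-net argument [9]. Lemma 3.6 is related in spirit to the treatment of isolated centers in [2, 6], but it orders a whole family of solutions rather than comparing two.

**Our Contributions.** For sums of $p$-th powers of distances, with $p\ge1$ fixed, let
$$\alpha_p=\frac{1+2^p}{2},\qquad \beta_p=1+\frac{7}{16}(2^p-1).$$
Table 1 summarizes our results. The upper bound (Theorem 3.1) holds against a white-box adversary, who sees the coreset. With $O(kz)$ further points and numbers, the second phase needs no access to $X$ (Theorem 3.7). Both phases may take exponential time. The lower bounds (Theorem 4.1) hold, up to a factor of two, even for randomized coresets against a gray-box adversary, who knows only the algorithm.

**Table 1: Worst-case coreset size in general metrics for a fixed factor $\alpha$.**

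| Factor | k-median | k-means | Size |
|---|---|---|---|
| $\alpha>\alpha_p$ | above 3/2 | above 5/2 | $\Theta(kz)$ |
| $\alpha<\alpha_p$ | below 3/2 | below 5/2 | more than $z^2/4$, for every $k\ge2$ |
| $1<\alpha<\beta_p$ | below 23/16 | below 37/16 | between $2^{\Omega(\min\{k,z\})}$ and $2^{O(k+z)}$ |

## 2 Preliminaries

Let $(X,d)$ be a metric space with $n>z$ points, and let $k,z\ge1$. Constants in $O(\cdot)$ may depend on $p$. We write $B(Q,t)=\{x\in X:d(x,Q)\le t\}$ and $u_+=\max\{u,0\}$. The point of $S$ nearest to $x$, under a fixed rule for ties, is $\pi_S(x)$.

The cost of $S$ on $Y$ is $c(Y,S)=\sum_{x\in Y}d(x,S)^p$, so $p=1$ is k-median and $p=2$ is k-means. A *deletion set* is a set $D\subseteq X$ with $|D|\le z$, and
$$\mathtt{OPT}_D=\min\{c(X\setminus D,S): S\subseteq X\setminus D,\ 1\le |S|\le k\}.$$

**Definition 2.1 ($(\alpha,z)$-Robust Coreset).** A set $C\subseteq X$ is $(\alpha,z)$-robust if every deletion set $D$ admits $S\subseteq C\setminus D$ with $1\le|S|\le k$ and $c(X\setminus D,S)\le\alpha\cdot\mathtt{OPT}_D$.

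The definition in [13] compares with the optimum before deletion. We use $\mathtt{OPT}_D$, so that $\alpha$ measures exactly the loss from keeping $C$ instead of $X$.

We repeatedly use a consequence of convexity: for $u,v\ge0$ and $0<\gamma\le1$,
$$(u+v)^p\le(1+\gamma)u^p+O(\gamma^{1-p})\,v^p.\tag{1}$$

To see where $\alpha_p$ comes from, suppose that deleted points still counted in the cost. An unavailable center can be replaced by a sampled point of its cluster, at a loss of about $2^p$ on that cluster. It therefore suffices that centers carrying *half* of the cost are available. Scan the optimal solutions for all $D$ from cheapest to most expensive. Whenever the unstored centers of a solution carry more than half of its cost, store them as a new layer. After $z+1$ layers we can stop, since any later $D$ misses a layer and can use that layer's solution.

The difficulty is that deletions also change the objective. A solution for $D'$ may ignore distant points of $D'\setminus D$ and be arbitrarily bad for $D$. Most of our proof shows how to repair it without opening a $(k+1)$-th center.

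## 3 Algorithm

Assume $n>k+z$, as otherwise we keep $X$. We prove the factor $\alpha_p+O(\varepsilon)$ and then rescale $\varepsilon$. We fix a small constant $\eta=\eta(p)\le1$, then a large integer $c_0=c_0(p)\ge p+1$, and take $1/\varepsilon$ to be a sufficiently large integer. Put
$$\delta=\varepsilon^p,\qquad \tau=(\delta/z)^{1/p},\qquad m=(k+z)\varepsilon^{-c_0},\qquad \theta=m^{-1/p}.$$

**Phase 1 (LayeredCoreset).** Let $D_0$ minimize $\mathtt{OPT}_D$, let $A$ be an optimal solution for $D_0$, and scale distances so that $\mathtt{OPT}_{D_0}=1$. The set of *outlying* points
$$X_{\rm out}=D_0\cup\{x:d(x,A)>\theta\}$$
has size at most $z+m$. The *anchor* of $x$ is $a(x)=x$ if $x$ is outlying, and $a(x)=\pi_A(x)$ otherwise. With $\lambda(x)=d(x,a(x))$, we have $\lambda(x)\le\theta$ and $\sum_x\lambda(x)^p\le1$.

The base set $C_0$ consists of $X_{\rm out}$, the $z+1$ points nearest to each center of $A$, and a sample $R$ containing each $x$ independently with probability $m\lambda(x)^p$. For every deletion set $D$,
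$$d(x,C_0\setminus D)\le2\lambda(x)\le 2\theta\qquad\text{for all }x\notin D.\tag{2}$$
Indeed, if $x\notin C_0$, then $z+1$ points of $C_0$ lie within $\lambda(x)$ of $a(x)$, and one of them survives.

Next, we give each $D$ a *plan* $(U,\varphi,E)$. It consists of at most $k$ centers $U\subseteq X\setminus D$, an assignment $\varphi:X\to U$, and a set $E\subseteq U$ of *essential* centers. We write $r(x)=d(x,\varphi(x))$ and $V=\mathtt{OPT}_D\ge1$, and call $i=\lfloor\log_2V\rfloor$ the *level* of the plan.

Each plan also receives a *threshold* $t$, which defines its *fine* and *coarse* costs
$$F=\sum_{x\in X:\ r(x)\le t}r(x)^p,\qquad G=\sum_{x\notin D:\ r(x)>t}r(x)^p.$$
For $Q\subseteq U$, let $F(Q)$ be the part of $F$ contributed by points assigned to $Q$. The *type* of the plan is
$$\bigl(i,\ t,\ \lfloor F/(\varepsilon2^i)\rfloor,\ \lfloor G/(\varepsilon2^i)\rfloor\bigr).$$

**Algorithm 1: LayeredCoreset**

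```
Input:  Data set X and parameters k, z, ε
Output: Coreset C
1  C ← C₀, with a sample R that satisfies Lemma 3.3
2  Give every D a plan (Lemma 3.4) and a threshold (Lemma 3.5)
3  Arrange the plans of each type in eight sequences (Lemma 3.6)
4  for each sequence do
5      K ← ∅
6      for each plan (U, φ, E) in order do
7          if the sequence has at most z layers and F(E \ K) > F/2 then
8              declare E \ K a layer and set K ← K ∪ E
9      C ← C ∪ K
10 return C
```

**Phase 2 (EstimateAndSelect).** Alongside $C$, we store the number of points with each anchor and a small weighted sample. Once the points of $D$ are revealed, we use these to estimate the cost of every set of at most $k$ centers in $C\setminus D$, and return the best. Deleted points may enter the estimates but are never returned.

**Theoretical Analysis.** Our main result is the following.

**Theorem 3.1.** *For every finite metric space, Algorithm 1 returns an $(\alpha_p+O(\varepsilon),z)$-robust coreset of size*
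$$O\bigl(kz\,\varepsilon^{-2}\log^2(1/\varepsilon)\bigr)+(k+z)\,\varepsilon^{-O(1)}.$$

We first show that a number of solutions independent of $n$ serves all deletion sets. We use the skew two-families theorem [7]: if $|S_j|\le k$, $|D_j|\le z$, $S_j\cap D_j=\emptyset$ for all $j$, and $S_i\cap D_j\neq\emptyset$ for all $i<j$, then there are at most $\binom{k+z}{k}$ pairs $(S_j,D_j)$.

**Lemma 3.2.** *There is a family $\mathcal S$ of $\varepsilon^{-O(k+z)}$ sets of at most $k$ centers such that every deletion set $D$ is disjoint from some $S\in\mathcal S$ with $c(X\setminus D,S)\le(1+O(\varepsilon))\mathtt{OPT}_D$.*

*Proof.* Call $D$ and $D'$ equivalent if they have the same multiset of anchors. There are at most $2m$ anchors, so the number of classes is at most
$$\binom{2m+z}{z}\le(3em/z)^z\le(3e\,\varepsilon^{-c_0})^z e^k.$$
For equivalent sets, there is an anchor-preserving bijection from $X\setminus D$ to $X\setminus D'$ that moves at most $z$ points, each by at most $2\theta$. Since $z\theta^p\le\delta$, inequality (1) gives, for every $S$,
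$$c(X\setminus D,S)\le(1+\varepsilon)\,c(X\setminus D',S)+O(\varepsilon).\tag{3}$$

Scan each class in nondecreasing order of $\mathtt{OPT}_D$. Whenever $D$ meets every solution chosen so far in its class, choose an optimal solution for $D$. By the two-families theorem, at most $2^{k+z}$ solutions are chosen per class. Every $D$ avoids a solution chosen for an equivalent $D'$ with $\mathtt{OPT}_{D'}\le\mathtt{OPT}_D$. Now apply (3) and $\mathtt{OPT}_D\ge1$. □

The next lemma says that, up to a small error, a center is no farther from the surviving base set than from the points it serves.

**Lemma 3.3.** *With probability at least $1/2$, we have $|R|\le4m$ and, for all $S\in\mathcal S$ and all deletion sets $D$,*
$$\sum_{x\notin D}\bigl(d(\pi_S(x),C_0\setminus D)-d(x,S)\bigr)_+^p\le2^p\delta.$$

*Proof.* By Markov's inequality, $|R|\le4m$ with probability at least $3/4$.

Give $x$ the mass $m\lambda(x)^p$, and let $L=\lfloor\delta m\rfloor-k$. For $S\in\mathcal S$, sort each cluster $\pi_S^{-1}(s)$ by distance from $s$. Given nonnegative integers $(l_s)_{s\in S}$ with sum $L$, take the shortest prefix of mass at least $l_s$ in each cluster. If all these prefixes exist, call their union a *test set*.

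A test set $T$ has mass at least $L$, so
$$\Pr[|T\cap R|\le z]\le2^z\,\mathbb E\,2^{-|T\cap R|}\le2^ze^{-L/2}.$$
Each $S$ has at most $\binom{L+k}{k}\le5^k(5/4)^L$ test sets. Thus all test sets contain more than $z$ sampled points, except with probability $|\mathcal S|5^k2^ze^{-L/4}$. This is at most $1/4$, because $L=\Omega((k+z)/\varepsilon)$.

Fix such a sample, and fix $S$ and $D$. The set
$$Z=\{x:d(x,S)<d(\pi_S(x),C_0\setminus D)\}$$
is a union of prefixes. It contains no point of $C_0\setminus D$, hence at most $z$ points of $R$, hence no test set. Rounding down the mass of each prefix loses at most $k$ in total, so $Z$ has mass less than $\delta m$. That is, $\sum_{x\in Z}\lambda(x)^p<\delta$. Only points of $Z$ contribute to the sum in the lemma, and by (2) each contributes at most $(2\lambda(x))^p$. □

From now on, $R$ is a fixed sample with these properties. The values $\mathtt{OPT}_D$ may span many levels, so we cannot afford $k$ essential centers on each level.

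**Lemma 3.4.** *There are numbers $\Delta_i\ge0$ with $\sum_i\Delta_i=O(k\log(1/\varepsilon))$ such that every $D$ of level $i$ has a plan with the following properties.*

- **(P1)** $\sum_{x\notin D}r(x)^p\le(1+O(\varepsilon))V$.
- **(P2)** *We have $|E|\le\Delta_i$, and the sum of $r(x)^p$ over all $x\in X$ with $r(x)\le\tau$ and $\varphi(x)\notin E$ is $O(\varepsilon V)$.*
- **(P3)** *For every deletion set $D'$, we have $\sum_{x\notin D'}\bigl(d(\varphi(x),C_0\setminus D')-r(x)\bigr)_+^p=O(\delta V)$.*

*Proof.* On the $O(\log(1/\varepsilon))$ levels with $2^i<2/\delta$, take $\Delta_i=k$, let $U=E$ be the solution from Lemma 3.2, and let $\varphi=\pi_U$. Lemma 3.3 gives (P3).

Now let $2^i\ge2/\delta$. Then (P3) holds for any assignment, since by (2) its sum is at most $2^p\le2^p\delta V$. With $d(x,\emptyset)=\infty$, define
$$g(N)=\sum_{x\in X}\min\{d(x,N),\tau\}^p,\qquad \nu(v)=\min\{|N|:N\subseteq X,\ g(N)\le v\}.$$
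The function $\nu$ is nonincreasing, and $\nu(2)\le k$ because $g(A)\le1+z\tau^p\le2$. Put
$$\Delta_i=\nu(\delta2^i)-\nu(2^{i+2}).$$
For $h=\lceil\log_2(4/\delta)\rceil$, we have $\Delta_i\le\nu(\delta2^i)-\nu(\delta2^{i+h})$. Telescoping within each residue class modulo $h$ bounds the sum of these $\Delta_i$ by $hk$.

*Essential centers.* Take a set $N$ of $\nu(\delta2^i)$ *sites* with $g(N)\le\delta2^i$. Put $\xi(x)=\min\{d(x,N),\tau\}$, so that $\sum_x\xi(x)^p\le\delta V$. Call $x$ *attached* if $\xi(x)<\tau$.

Let $S$ be optimal for $D$. Assign an attached point $x$ to $\pi_S(\pi_N(x))$, and any other point to $\pi_S(x)$. Each $x$ is then within $d(x,S)+2\xi(x)$ of its center. Let
$$N_s=\{y\in N:\pi_S(y)=s\},\qquad S_1=\{s:|N_s|\ge1\},\qquad E=\{s:|N_s|\ge2\}.$$
Every $x$ satisfies $\min\{d(x,S_1),\tau\}\le d(x,S)+2\xi(x)$. Hence, by (1),
$$g(S_1)\le z\tau^p+(1+O(\varepsilon))V\le2^{i+2}.$$
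It follows that $|E|\le|N|-|S_1|\le\Delta_i$.

*Other centers.* Whenever $N_s=\{y\}$ and $d(s,y)\le2\tau$, replace $s$ by the point of $X\setminus D$ nearest to $y$, which inherits the points assigned to $s$. This moves $s$ by at most $4\tau$. Let $U$ and $\varphi$ be the result.

Consider $x\notin D$ whose center was replaced. If $x$ is attached, its site is $y$, and $r(x)\le2\xi(x)$. Otherwise, $r(x)\le d(x,S)+4\tau$. So $r(x)\le d(x,S)+4\xi(x)$ for all $x\notin D$, and (1) gives (P1).

Finally, let $x\notin D$ have $r(x)\le\tau$ and $\varphi(x)\notin E$. If $x$ is not attached, then $r(x)\le\xi(x)$. If it is attached, its original center had exactly one site. That center was replaced, since otherwise $r(x)>2\tau-\tau$. Thus $r(x)\le2\xi(x)$ in both cases. The points of $D$ add at most $z\tau^p=\delta$ to the sum in (P2), which proves it. □

We choose the threshold so that moving every coarse point by $O(t)$ costs little compared with $G$.

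**Lemma 3.5.** *There is a fixed set of $O(\log(1/\varepsilon))$ values in $[\theta,\tau]$ from which every plan can choose a threshold $t$ satisfying*
$$|\{x\notin D:r(x)>t\}|\cdot t^p\le\eta\,(G+\varepsilon V).\tag{4}$$

*Proof.* Let $t_j=\tau(\eta/2)^{j/p}$, and let $Y_j$ be the value of $G+\varepsilon V$ at threshold $t_j$. By (P1), $\varepsilon V\le Y_j\le2V$.

Separating the points with $r(x)>t_{j-1}$ from the others shows that the left side of (4) at $t_j$ is at most $(\eta/2)Y_j+(Y_j-Y_{j-1})$. If (4) fails at $t_j$, then $Y_{j-1}<(1-\eta/2)Y_j$. This cannot happen for all $1\le j\le J=\lceil(2/\eta)\ln(2/\varepsilon)\rceil$. Moreover, $t_J^p\ge\varepsilon^{O(1)}/z$, with an exponent depending only on $p$ and $\eta$. So $t_J\ge\theta$ when $c_0$ is large enough. □

The following lemma is the key step. It orders solutions so that an earlier one can be extended to cover a later one, while disturbing few of its own points and using no extra center.

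**Lemma 3.6 (Ordering).** *Let $t>0$. Consider a finite family, possibly with repetitions, of nonempty sets $U\subseteq X$ with $|U|\le k$ and $|X\setminus B(U,t)|\le W$. It can be split into eight sequences such that, whenever $T$ precedes $S$ in a sequence, some $H\subseteq X$ satisfies*
$$|H|\le k,\qquad S\subseteq B(H,66t),\qquad |B(T\setminus H,t)|\le383\,W.\tag{5}$$

*Proof.* Call a point of a set *crowded* if another point of that set lies within $8t$ of it, and *isolated* otherwise. Call a set $Q$ *$j$-light* if $|B(Q,t)|\le2^jW$.

*Step 1: thinning.* For each member $U$, define $U=U_0\supseteq U_1\supseteq\dots\supseteq U_8$ as follows. Let $Q$ be a largest $j$-light set of crowded points of $U_j$, and put $e_j(U)=|Q|$. Join points of $U_j$ at distance at most $8t$, and properly 2-color a spanning forest of this graph. Remove the larger color class of $Q$ to obtain $U_{j+1}$. Then:

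- (a) every removed point is within $8t$ of $U_{j+1}$, because it has a neighbor of the other color;
- (b) $|X\setminus B(U_j,t)|\le2^jW$, by induction;
- (c) $|U\setminus U_8|\ge\frac12\sum_{j=0}^7e_j(U)\ge4\min_je_j(U)$.

Put $U$ in a group $j\in\{0,\dots,7\}$ that minimizes $e_j(U)$. Fix one group $j$, and write $e(U)=e_j(U)$. For two of its members, define
$$\operatorname{far}(U,U')=\{u\in U_j:d(u,U'_j)>2t\},$$
$$\langle U,U'\rangle=|\operatorname{far}(U,U')|-|\operatorname{far}(U',U)|.$$
A point within $t$ of $\operatorname{far}(U,U')$ is farther than $t$ from $U'_j$. By (b), $\operatorname{far}(U,U')$ is therefore $j$-light, and it contains at most $e(U)$ crowded points of $U_j$.

*Step 2: a cycle inequality.* We claim that any three members satisfy
$$\langle U^1,U^2\rangle+\langle U^2,U^3\rangle+\langle U^3,U^1\rangle\le e(U^1)+e(U^2)+e(U^3).\tag{6}$$
Read superscripts modulo 3, and let
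$$P^i=\operatorname{far}(U^i,U^{i+1})\setminus\operatorname{far}(U^i,U^{i-1}),$$
$$N^i=\operatorname{far}(U^i,U^{i-1})\setminus\operatorname{far}(U^i,U^{i+1}).$$
The left side of (6) equals $\sum_i(|P^i|-|N^i|)$. It suffices to inject the points of the sets $P^i$ that are isolated in $U^i_j$ into the disjoint union of the $N^i$.

Given such a point $u\in P^i$, choose $v\in U^{i-1}_j$ within $2t$ of $u$. If $d(v,U^{i+1}_j)>2t$, then $v\in N^{i-1}$, and we map $u$ to $v$. Otherwise, choose $w\in U^{i+1}_j$ within $2t$ of $v$. We have $d(w,u)>2t$ because $u\in P^i$. No other point of $U^i_j$ is within $2t$ of $w$, because $u$ is isolated. Thus $w\in N^{i+1}$, and we map $u$ to $w$.

Two points of the same $P^i$ with a common image would be within $8t$ of each other, contradicting isolation. The only other possible collision is at some $w\in N^{i+1}$, reached from $u\in P^i$ through $v$ and directly from $v'\in P^{i-1}$. Then $d(v,v')\le4t$, so $v=v'$ by the isolation of $v'$. But $d(v,u)\le2t$, whereas $d(v',U^i_j)>2t$. This proves (6).

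*Step 3: the order.* Let $Y$ minimize $e$ in the group. Sort the group in nonincreasing order of
$$\Psi(U)=\langle U,Y\rangle+e(U).$$
If $T$ precedes $S$, then (6) applied to $S,T,Y$ gives
$$\langle S,T\rangle\le\Psi(S)-\Psi(T)+2e(T)+e(Y)\le3e(T).$$
Let $I$ consist of the points of $\operatorname{far}(T,S)$ that are isolated in $T_j$. Thinning never removes isolated points, so $I\subseteq T_8$. Define
$$H=(T_8\setminus I)\cup\operatorname{far}(S,T).$$
By (c),
$$|H|\le k-4e(T)-\bigl(|\operatorname{far}(T,S)|-e(T)\bigr)+|\operatorname{far}(S,T)|\le k.$$

By (a), each $s\in S$ is within $8jt$ of some $s'\in S_j$. If $s'\notin H$, then $s'$ is within $2t$ of some $u\in T_j$, and $u\notin I$. Following (a) from $u$ leads to a point $u'\in T_8$ within $8(8-j)t$ of $u$. Either $u'=u$ or $u'$ is crowded in $T_j$, so $u'\in H$. Hence $d(s,H)\le66t$.

Finally, $T\setminus H$ is covered by $I$ and the eight sets removed in Step 1. So $|B(T\setminus H,t)|\le(2^j+255)W\le383W$. □

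*Proof of Theorem 3.1.* Line 3 applies Lemma 3.6 to the center sets of the plans of one type. Here $t$ is their common threshold, and $W$ is the largest value of $|\{x\in X:r(x)>t\}|$ among them. By (4), the definition of a type, and $zt^p\le\delta$, every plan of the type satisfies
$$Wt^p\le\eta G+O(\varepsilon V).\tag{7}$$

*Size.* We have $|C_0|\le k(z+1)+z+5m$. Level $i$ has $O(\varepsilon^{-2}\log(1/\varepsilon))$ types, and each contributes at most $8(z+1)\Delta_i$ points. Summing over the levels gives the stated size.

*Choosing a plan.* Fix $D$, with plan $(U,\varphi,E)$. We claim that this plan or an earlier one in its sequence, denoted by primes, satisfies
$$F'\bigl(E'\setminus(C\setminus D)\bigr)\le F'/2.$$
If the sequence had at most $z$ layers when the plan of $D$ was scanned, that plan qualifies by Lines 7–8 and $E\cap D=\emptyset$. Otherwise, $D$ misses one of $z+1$ disjoint earlier layers, and the plan that created this layer qualifies. By (P2) and $V'\le2V$,
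$$F'\bigl(U'\setminus(C\setminus D)\bigr)\le F'/2+O(\varepsilon V).\tag{8}$$

Take $H$ satisfying (5) for $T=U'$ and $S=U$, with $H=U$ if the two plans coincide. Replace every point of $H$ by its nearest point in $C\setminus D$, and call the result $S^*$. A point $x\notin D$ is *regular* if $r'(x)\le t$ and $\varphi'(x)\in H$.

*Regular points.* If $\varphi'(x)\in C\setminus D$, then $d(x,S^*)\le r'(x)$. Otherwise,
$$d(x,S^*)\le2r'(x)+\bigl(d(\varphi'(x),C_0\setminus D)-r'(x)\bigr)_+.$$
By (1), (P3), and (8), the regular points cost at most
$$F'+(2^p-1)F'/2+O(\varepsilon V)\le\alpha_pF+O(\varepsilon V),$$
where the last step uses that the two plans have the same type.

*Other points.* By (5), at most $384W$ surviving points are not regular. Each $u\in U$ survives, so by (2) it is within $2t$ of $C\setminus D$. Some $h\in H$ is within $66t$ of $u$, and $h$ moves by at most $68t$. Thus $d(u,S^*)\le134t$, and
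$$d(x,S^*)\le r(x)\,\mathbf 1[r(x)>t]+135t.$$
By (1) with $\gamma=1/4$, these points cost at most $\frac54G+\kappa Wt^p$, where $\kappa$ depends only on $p$. We fix $\eta\le1/(4\kappa)$. By (7), their cost is then at most $\frac32G+O(\varepsilon V)$.

Finally, $\alpha_p\ge3/2$, and $F+G\le(1+O(\varepsilon))V$ by (P1) and $zt^p\le\delta$. Hence $c(X\setminus D,S^*)\le(\alpha_p+O(\varepsilon))V$. □

**Theorem 3.7.** *The first phase can store $kz\,\varepsilon^{-O(1)}$ points and numbers so that, for every $D$, the second phase returns an $(\alpha_p+O(\varepsilon))$-approximate solution in $C\setminus D$. It uses only the stored data and distances among stored and deleted points.*

*Proof.* We estimate the difference between each point and its anchor, a standard device [4]. For a nonempty $S\subseteq C$ with $|S|\le k$, let $f_S(x)=d(x,S)^p-d(a(x),S)^p$. By (1), there is $b=O(\varepsilon^{1-p})$ such that
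$$|f_S(x)|\le\varepsilon\, d(x,S)^p+b\lambda(x)^p.$$
Let $\hat f_S(x)$ be $f_S(x)$ clipped to $[-b\lambda(x)^p,b\lambda(x)^p]$. Then
$$\sum_{x\notin D}d(a(x),S)^p+\sum_{x\in X}\hat f_S(x)\tag{9}$$
differs from $c(X\setminus D,S)$ by at most $\varepsilon\,c(X\setminus D,S)+bz/m$, and $bz/m=O(\varepsilon)$.

The first sum in (9) is computed from the anchor counts and $D$. The second does not depend on $D$, and it vanishes if $\lambda\equiv0$. Otherwise, draw $x$ with probability proportional to $\lambda(x)^p$ and divide $\hat f_S(x)$ by that probability. This is an unbiased estimate with values in $[-b,b]$.

As $|C|\le kz\,\varepsilon^{-O(1)}$, there are $(z/\varepsilon)^{O(k)}$ sets $S$. By Hoeffding's inequality, some sample of $O(k\varepsilon^{-2p}\log(z/\varepsilon))$ points estimates the second sum within $\varepsilon$ for all of them. We store such a sample. Every feasible $S$ costs at least 1, so all estimates have relative error $O(\varepsilon)$. Theorem 3.1 completes the proof. □

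The first two lemmas also give a more accurate construction and a faster one.

**Corollary 3.8.** *(a) There is a $(1+O(\varepsilon),z)$-robust coreset of size $\varepsilon^{-O(k+z)}$. (b) For $p\in\{1,2\}$, a polynomial-time algorithm returns, with probability at least $1/2$, a $(2^p+O(\varepsilon),z)$-robust coreset of size $O(kz)+(k+z)\varepsilon^{-O(1)}$.*

*Proof.* For (a), take the union of $\mathcal S$.

For (b), obtain $D_0$ and $A$ from the polynomial-time constant-factor approximation for metric k-median or k-means with $z$ outliers [12], and scale its cost to 1. Then $\mathtt{OPT}_D=\Omega(1)$ for all $D$, which suffices for Lemmas 3.2 and 3.3. Building $C_0$ does not require knowing $\mathcal S$. Given $D$, move each center of the solution from Lemma 3.2 to its nearest point in $C_0\setminus D$. Lemma 3.3 and (1) give the factor $2^p+O(\varepsilon)$. □

## 4 Lower Bounds

We now show that both the size and the factor in Theorem 3.1 are optimal.

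**Theorem 4.1.** *Fix $p\ge1$ and $\alpha\ge1$. For all $k,z\ge1$, there are finite metric spaces in which every $(\alpha,z)$-robust coreset has size at least:*

- *(a) $k(z+1)$;*
- *(b) $(\lfloor z/2\rfloor+1)^2$, if $\alpha<\alpha_p$ and $k\ge2$;*
- *(c) $2^{\min\{\lfloor k/2\rfloor,\lfloor z/M\rfloor\}}$, if $\alpha<\beta_p$, where $M$ depends only on $\alpha$ and $p$.*

*A random coreset that succeeds with probability at least $1/2$ for each fixed $D$ has expected size at least half of these bounds.*

*Proof.* In each case, we exhibit the stated number of pairwise disjoint *key sets*. Each has a deletion set for which every $\alpha$-approximate solution meets that key set. Both the deterministic and the randomized claims follow.

*Part (a).* Take $k$ groups of $z+1$ points, with distance 1 within groups and a sufficiently large distance between groups. Deleting all but one point of a group forces that point to be a center. Thus every singleton is a key set.

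*The grid.* Parts (b) and (c) use one construction, with integer parameters $N\le k/2$, $M$, $q$, $L$ and a set of words $\mathcal W\subseteq[M]^N$. There are three kinds of points.

- Each cell $(i,j)$ of an $N\times N$ grid contains $L$ *clients* for every label $h\in\{0,1\}^M$.
- For $i\in[N]$ and $\mu\in[M]$, the point $\operatorname{row}(i,\mu)$ *covers* the clients of row $i$ with $h(\mu)=1$.
- For $j\in[N]$, $\omega\in\mathcal W$, and $l\in[q]$, the point $\operatorname{col}(j,\omega,l)$ *covers*, in each cell $(i,j)$, the clients with $h(\omega_i)=0$.

A row or column point is at distance 1 from the clients it covers, 3 from other clients, and 2 from all other row and column points. Two clients are at distance 2 if they share a row or a column, and 3 otherwise. The ends of any path of two unit edges are at distance at most 2, so this is a metric.

We add $k-2N$ points that are so far from all other points that every $\alpha$-approximate solution contains them. This leaves $2N$ centers for the grid.

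For each pair $(\omega,l)$, the key set is $\{\operatorname{col}(j,\omega,l):j\in[N]\}$, and the deletion set is
$$D=\{\operatorname{row}(i,\mu):\mu\ne\omega_i\}\cup\{\operatorname{col}(j,\omega,l'):l'\ne l\}.$$
It has size $N(M+q-2)$. The key set and the $N$ surviving row points cover every client. Hence $\mathtt{OPT}_D$ is at most $1+o(1)$ times the number of clients, where $o(1)$ refers to $L\to\infty$.

Consider a solution $S$ that has at most $2N$ grid centers and avoids both $D$ and the key set. All its column points have words other than $\omega$. Let $x_i\in\{0,1\}$ count its row points in row $i$, and let $y_j$ count its column points in column $j$. Let $b_{ij}=1$ if $S$ contains a client in row $i$ or column $j$, and $b_{ij}=0$ otherwise. Put
$$n_{ij}=x_i+y_j+b_{ij}.$$
Call cell $(i,j)$ *lucky* if $S$ contains a column point of column $j$ whose word agrees with $\omega$ in position $i$.

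In a cell that is not lucky, being uncovered amounts to at most $x_i+y_j$ consistent conditions on the bits of a label. So at least a $2^{-x_i-y_j}$ fraction of its clients are uncovered. Apart from members of $S$, uncovered clients are at distance at least 2 from $S$, and at least 3 if $b_{ij}=0$. Since $3^p-1\ge2(2^p-1)$, the average cost in the cell is at least
$$1+(2^p-1)\,2^{1-n_{ij}}-o(1).\tag{10}$$
In a lucky cell, it is at least $1-o(1)$.

*Part (b).* Take $N=1$, $M=q=\lfloor z/2\rfloor+1$, and $\mathcal W=[M]$. Then $|D|\le z$, and there are $Mq$ key sets. The only cell is not lucky, and $n_{11}\le2$. So (10) is at least $\alpha_p-o(1)$, and $S$ is not $\alpha$-approximate for large $L$.

*Part (c).* Choose $\gamma>0$ with $\beta_p-2\gamma(2^p-1)>\alpha$. Take $M=\lceil4^{1/\gamma}\rceil$, $q=1$, and $N=\min\{\lfloor k/2\rfloor,\lfloor z/M\rfloor\}$, so that $|D|\le z$. We may assume $N\ge1$.

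At most $2^NM^{(1-\gamma)N}$ words agree with a given word in more than $\gamma N$ positions. A greedy choice therefore yields a set $\mathcal W$ of $2^N$ words, any two of which agree in at most $\gamma N$ positions. As $S$ has at most $2N$ column points, at most a $2\gamma$ fraction of the cells are lucky.

Suppose $S$ contains $wN$ clients. The average of $x_i+y_j$ over all cells is at most $2-w$. The average of $b_{ij}$ is at most $1-(1-\min\{w,1\})^2\le w+1/4$. Thus the average of $n_{ij}$ is at most $9/4$.

Every integer $s\ge0$ satisfies $2^{1-s}\ge1-s/4$. The quantities $1-n_{ij}/4$ are at most 1 and have average at least $7/16$. Discarding the lucky cells in (10) leaves an average client cost of at least
$$1+(2^p-1)\Bigl(\frac7{16}-2\gamma\Bigr)-o(1).$$
Again, $S$ is not $\alpha$-approximate for large $L$. □

## 5 Conclusion

We determined the approximation threshold of deletion-robust coresets of size $O(kz)$ for sums of $p$-th powers of distances in general metrics. It is $(1+2^p)/2$, halfway between keeping every optimal center and replacing every center by a sampled point. We also showed that, unlike ordinary coresets, deletion-robust coresets of polynomial size cannot achieve factors arbitrarily close to 1.

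Three questions remain open. For size polynomial in $k$ and $z$, where in $[23/16,\,3/2]$ does the k-median threshold lie? Which factors below $2^p$ can be achieved in polynomial time? And what are the thresholds in Euclidean space, to which our grid construction does not apply?

## References

[1] Ankit Aggarwal, Amit Deshpande, and Ravi Kannan. 2009. Adaptive Sampling for k-Means Clustering. In *APPROX-RANDOM*.

[2] Vincent Cohen-Addad, Philip N. Klein, and Claire Mathieu. 2016. Local Search Yields Approximation Schemes for k-Means and k-Median in Euclidean and Minor-Free Metrics. In *FOCS*.

[3] Vincent Cohen-Addad, David Saulpic, and Chris Schwiegelshohn. 2021. A New Coreset Framework for Clustering. In *STOC*.

[4] Dan Feldman and Michael Langberg. 2011. A Unified Framework for Approximating and Clustering Data. In *STOC*.

[5] Moran Feldman, Ashkan Norouzi-Fard, Ola Svensson, and Rico Zenklusen. 2020. The One-way Communication Complexity of Submodular Maximization with Applications to Streaming and Robustness. In *STOC*.

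[6] Hendrik Fichtenberger, Silvio Lattanzi, Ashkan Norouzi-Fard, and Ola Svensson. 2021. Consistent k-Clustering for General Metrics. In *SODA*.

[7] Peter Frankl. 1982. An Extremal Problem for Two Families of Sets. *European J. Combin.* 3, 125–127.

[8] Chengzhi Guo, Shaofeng H.-C. Jiang, Robert Krauthgamer, David P. Woodruff, Shenghao Xie, and Samson Zhou. 2026. Adversarially Robust Streaming Algorithms for (k, z)-Clustering. arXiv:2611.07678.

[9] David Haussler and Emo Welzl. 1987. ε-Nets and Simplex Range Queries. *Discrete Comput. Geom.* 2, 127–151.

[10] Lingxiao Huang, Shaofeng H.-C. Jiang, Jianing Lou, and Xuan Wu. 2023. Near-optimal Coresets for Robust Clustering. In *ICLR*.

[11] Pengsen Huang, Yi Li, and Xuan Wu. 2026. Near-Tight Robust Coresets for Clustering in Euclidean Spaces. arXiv:2611.34063.

[12] Ravishankar Krishnaswamy, Shi Li, and Sai Sandeep. 2018. Constant Approximation for k-Median and k-Means with Outliers via Iterative Rounding. In *STOC*.

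[13] Ruien Li, Yanhao Wang, and Michael Mathioudakis. 2024. Coresets for Deletion-Robust k-Center Clustering. In *CIKM*.

[14] Baharan Mirzasoleiman, Amin Karbasi, and Andreas Krause. 2017. Deletion-Robust Submodular Maximization: Data Summarization with "the Right to be Forgotten". In *ICML*.

[15] Milind Prabhu, Chris Schwiegelshohn, and Sudarshan Shyam. 2026. Fault Tolerant Coresets. arXiv:2611.17574.
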